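# An Algorithm with Additive Oracle Complexity for the Minimum Norm Point and Related Problems over a Polytope Cut by Hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimum-norm point problem, and more generally smooth convex minimization, over a polytope cut by $k$ hyperplanes. The polytope is accessible only through linear minimization over its generating points. Without hyperplanes, the Frank–Wolfe method reaches accuracy $\varepsilon$ after $2\kappa/\varepsilon$ linear minimizations, where $\kappa$ bounds the curvature of the objective function. We give an algorithm for which the hyperplanes add to this number instead of multiplying it.

For scaled data and any fixed $0<\xi\le 1/4$, it reaches accuracy $\varepsilon$ and infeasibility $\delta$ after $(2+5\xi)\kappa/\varepsilon+O(k\log(1/(\delta\varepsilon)))$ linear minimizations. This bound is independent of the dimension and of the number of points. We assume a two-sided curvature bound, which holds whenever the gradient is Lipschitz continuous in some norm. For a nondegenerate starting set, or for integral constraint data, a suitable $\delta$ gives exact feasibility.

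For $k\ge2$ and small $\delta\le\varepsilon$ the order of the bound is optimal among deterministic algorithms that output a convex combination of the points they have seen. We also show that the subgradient counts of mirror descent and of cutting plane methods add, in any norm. Our bounds count oracle calls, not arithmetic operations.

## 1. Introduction

Wolfe's algorithm [22] finds the minimum-norm point in the convex hull $\mathrm C(P)$ of a finite set $P\subseteq\mathbf R^n$. S. Fujishige, X. Liu and X. Zhang [7] extended it to the intersection of $\mathrm C(P)$ with $k$ hyperplanes. Their aim was to work with the points of $P$ themselves and never to generate the intersection. Each of their major cycles minimizes one linear function over $P$. They proved finite termination, with a special procedure for degeneracy, and observed that the number of cycles hardly grows with $|P|$.

Exact termination can take exponentially many cycles even for Wolfe's algorithm (Y. Disser and N. Mosis [5]). We therefore ask how many linear minimizations over $P$ are needed for a given accuracy, and how many of them are due to the hyperplanes. The problem is

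$$
\textbf{(P)}\qquad \text{Minimize } f(x)\quad\text{subject to } x\in \mathrm C(P),\quad (a_j,x)=l_j\ \ (j=1,\dots,k). \tag{1.1}
$$

Here $f$ is a smooth convex function with curvature bound $\kappa$ (see Section 2). For the minimum-norm point problem, $f(x)=\|x\|^2/2$ and $\kappa$ is the squared diameter of $P$. We allow an error $\varepsilon$ in the objective function and $\delta$ in the equations.

For $k=0$ the method of M. Frank and P. Wolfe [6] needs at most $2\kappa/\varepsilon$ linear minimizations [11]. For $k\ge1$ there are three established approaches.

- Augmented Lagrangian and primal-dual methods [14, 23] need on the order of $1/\varepsilon^2$ calls when $\delta=\varepsilon$. Faster rates hold under a constraint qualification, with constants depending on the geometry [8].
- A Frank–Wolfe loop can be nested with a cutting plane loop for the $k$ multipliers (compare [10, 21]). This costs the *product* of $\kappa/\varepsilon$ and $k\log(1/(\delta\varepsilon))$.
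- Localization in the whole space gives bounds that are logarithmic in the accuracy but grow with $n$. See [25] for recent results.

In this paper we show that the *sum* suffices. For scaled data and any $0<\xi\le1/4$ our algorithm needs

$$
(2+5\xi)\frac{\kappa}{\varepsilon}+O\Big(\frac k\xi\log\frac1{\delta\varepsilon}\Big) \tag{1.2}
$$

linear minimizations. Thus the leading constant can be brought arbitrarily close to that of the classical unconstrained bound. The second term is needed, for small $\delta\le\varepsilon$ and $k\ge 2$, already to minimize one linear function over the intersection. To our knowledge a bound of the form (1.2) is new even for the minimum-norm point problem. We prove it for convex-concave saddle point problems with a $k$-dimensional concave variable, and the proof uses no norm on $\mathbf R^n$.

The algorithm of [7] scans $P$ in the direction $x_0+\alpha_1a_1+\cdots+\alpha_ka_k$ for one multiplier vector $\alpha$. We let $\alpha$ follow a log-concave distribution, solve the Lagrangian problem over the known points for each $\alpha$, and scan $P$ in the *average* of the resulting directions. The point found is useful on average, but it might help only a negligible set of multipliers. Lemma 3.3 excludes this: after a small random perturbation, the gain offered by a point has nearly a log-concave distribution, although it is neither convex nor concave in $\alpha$.

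Several ingredients are due to others. Averages of log-concave distributions underlie the center of gravity method (see [1, 9]), and cooling such distributions is the method of A. T. Kalai and S. Vempala [12]. Dual solutions are averaged to stabilize column generation in [20]. In Euclidean space, regularized determinants give potentials that are sensitive to both the low-dimensional and the dimension-free regime [15, 24]. Other recent improvements over mirror descent, for mismatched norms, are in [4].

Section 2 gives definitions and preliminary facts. Section 3 describes the algorithm and proves the main theorem. Section 4 applies it to Problem **(P)**, including the degenerate case. Section 5 shows that the averages can be computed by sampling. Section 6 treats nonsmooth functions, and Section 7 proves lower bounds.

## 2. Problem Description and Preliminaries

### 2.1. Definitions and Problem (S)

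We write $(c,x)$ for the inner product and $|\cdot|_1$, $|\cdot|_\infty$ for the usual norms on $\mathbf R^k$. Throughout, $k\ge1$. Let $P\subseteq\mathbf R^n$ be a nonempty compact set, not necessarily finite, and put $X=\mathrm C(P)$. An *oracle call* takes $c\in\mathbf R^n$ and returns any $p\in P$ minimizing $(c,p)$.

Let $B\subseteq\mathbf R^k$ be a compact convex set with nonempty interior. Let $L:\mathbf R^n\times B\to\mathbf R$ be convex and differentiable in $x$ and concave in $\alpha$. We assume that $L$ and its gradient $\nabla L$ with respect to $x$ are continuous. We consider

$$
\textbf{(S)}\qquad\text{Minimize }\ \varphi(x)=\max_{\alpha\in B}L(x,\alpha)\quad\text{subject to } x\in X, \tag{2.1}
$$

with optimal value $\varphi^*$. We are given numbers $0<\kappa\le\Omega$ such that $\max L-\min L\le\Omega$ on $X\times B$ and

$$
L(x+\lambda(z-x),\alpha)\le L(x,\alpha)+\lambda(\nabla L(x,\alpha),z-x)+\frac{\kappa\lambda^2}2 \tag{2.2}
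$$

for all $x,z\in X$, $\alpha\in B$ and $-1\le\lambda\le1$.

We call $\kappa$ a *curvature bound*. For $\lambda\ge0$, (2.2) is the usual condition of [11]. We also need negative $\lambda$, as in the analysis of away steps [13]. If each $\nabla L(\cdot,\alpha)$ is Lipschitz continuous on $\mathbf R^n$ with a common constant in some norm, we can take for $\kappa$ that constant times the squared diameter of $X$. For quadratic functions the one-sided and two-sided conditions coincide.

Besides Problem **(P)**, Problem **(S)** includes minimizing the maximum of $k+1$ smooth convex functions.

### 2.2. Restricted Problems and Log-Concave Distributions

For a nonempty finite set $Q\subseteq P$ define

$$
\psi_Q(\alpha)=\min_{x\in \mathrm C(Q)}L(x,\alpha),\qquad \varphi_Q=\min_{x\in \mathrm C(Q)}\varphi(x)=\max_{\alpha\in B}\psi_Q(\alpha). \tag{2.3}
$$

The last equality is the minimax theorem. The function $\psi_Q$ is continuous and concave. Let $x_Q$ be a minimizer of $\varphi$ over $\mathrm C(Q)$. Its *error* is $\varphi_Q-\varphi^*\ge0$.

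Let $x_\alpha$ be a minimizer in the definition of $\psi_Q(\alpha)$, chosen measurably (for example, the one of least Euclidean norm). Put

$$
c_\alpha=\nabla L(x_\alpha,\alpha),\qquad \gamma_z(\alpha)=(c_\alpha,x_\alpha-z)\quad(z\in X). \tag{2.4}
$$

Thus $\gamma_z(\alpha)$ is the rate of decrease of $L(\cdot,\alpha)$ from $x_\alpha$ toward $z$. None of these quantities requires an oracle call.

For $\beta>0$ let $\mu$ be the probability measure on $B$ with density proportional to $\exp(\beta\psi_Q)$. We write $\mathrm E$ for expectation under $\mu$ and $\|g\|_q=(\mathrm E|g|^q)^{1/q}$. Define

$$
Z(\beta)=\int_B\exp\big(-\beta(\varphi_Q-\psi_Q(\alpha))\big)\,d\alpha .
$$

We use two standard facts.

**Lemma 2.1:** *For $0<t\le1$ we have $Z(t\beta)\le t^{-k}Z(\beta)$. In particular,*

$$
\mathrm E\exp\big(\beta(\varphi_Q-\psi_Q)/2\big)\le2^k,\qquad \mathrm E(\varphi_Q-\psi_Q)\le 2k/\beta. \tag{2.5}
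$$

(Proof) Let $\alpha^*$ maximize $\psi_Q$ and put $\alpha'=\alpha^*+t(\alpha-\alpha^*)\in B$. By concavity, $\varphi_Q-\psi_Q(\alpha')\le t(\varphi_Q-\psi_Q(\alpha))$. Changing variables gives $Z(\beta)\ge t^kZ(t\beta)$. For (2.5) take $t=1/2$ and use Jensen's inequality. □

**Lemma 2.2** (C. Borell [2]; see [17, Appendix III]): *There is an absolute constant $K_0\ge1$ such that, for every log-concave probability density on a Euclidean space, the $L^4$-norm of any linear function is at most $K_0$ times its $L^1$-norm.* □

## 3. An Algorithm and Its Validity

### 3.1. An Algorithm

Fix $0<\varepsilon\le\Omega/2$ and $0<\xi\le1/4$. Put

$$
K_1=2K_0,\qquad \theta=\Big(\frac{\xi}{5000K_1^4}\Big)^{1/2},\qquad \Lambda=\log\frac\Omega\varepsilon. \tag{3.1}
$$

We call a probability measure $\nu$ on $B$ *admissible* for $(Q,\beta)$ if

(a.1) $\int(\varphi_Q-\psi_Q)\,d\nu\le2k/\beta$,

(a.2) $\big|\int\gamma_z\,d\nu-\mathrm E\gamma_z\big|\le\theta^3\|\gamma_z\|_2$ for all $z\in X$.

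By Lemma 2.1, $\mu$ itself is admissible, and this choice makes the algorithm deterministic. The extra freedom is used only in Section 5.

**An Algorithm**

**Input:** Problem **(S)**, the numbers $\kappa,\Omega,\varepsilon,\xi$, and a nonempty finite set $Q_0\subseteq P$.

**Output:** A point $x_Q\in X$ of error at most $\varepsilon$.

**Step 0:** Put $Q:=Q_0$ and $\beta:=\beta_0=k/\Omega$.

**Step 1:** Choose an admissible $\nu$. Call the oracle with $\bar c=\int c_\alpha\,d\nu$ and let $p$ be the answer. Put $\bar\gamma:=\int\gamma_p\,d\nu$.

**Step 2:** If $\bar\gamma+2k/\beta\le\varepsilon$, then output $x_Q$ and stop.

**Step 3:** Put $\lambda:=\min\{1,(\beta\kappa)^{-1/2}\}$.

(3-1) If $\beta\lambda\bar\gamma\ge\theta$, then put $Q:=Q\cup\{p\}$.

(3-2) Otherwise put $\beta:=(1+\xi)\beta$.

Go to Step 1.

(End)

A pass from Step 1 to Step 3, or to the stop, is called a *major cycle*. It makes one oracle call. We call (3-1) an *insertion* and (3-2) a *cooling*. Since $Q$ only grows, the error never increases.

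### 3.2. Validity of the Algorithm

First, we justify the stopping rule.

**Lemma 3.1:** *After Step 1 we have $\varphi_Q-\varphi^*\le\bar\gamma+2k/\beta$.*

(Proof) For $x\in X$, convexity gives $\varphi(x)\ge L(x,\alpha)\ge\psi_Q(\alpha)-\gamma_x(\alpha)$. We have $\int\gamma_x\,d\nu\le\bar\gamma$, because $p$ minimizes $(\bar c,\cdot)$ over $X$. Integrating and using (a.1), we get $\varphi(x)\ge\varphi_Q-2k/\beta-\bar\gamma$. □

The next lemma shows that $\psi_Q$ stays nearly concave when a small multiple of $\gamma_p$, of either sign, is added to it.

**Lemma 3.2:** *For $p\in P$ and $-1\le\tau\le1$ the function*

$$
G_\tau(\alpha)=\min_{x\in \mathrm C(Q)}L(x+\tau(p-x),\alpha)
$$

*is concave on $B$ and satisfies*

$$
\psi_Q-\tau\gamma_p\ \le\ G_\tau\ \le\ \psi_Q-\tau\gamma_p+\kappa\tau^2/2. \tag{3.2}
$$

(Proof) $G_\tau$ is a minimum of concave functions. The upper bound follows from (2.2) with $x=x_\alpha$. For $x\in \mathrm C(Q)$, convexity gives

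$$
L(x+\tau(p-x),\alpha)\ge\psi_Q(\alpha)+(1-\tau)(c_\alpha,x-x_\alpha)-\tau\gamma_p(\alpha).
$$

The middle term is nonnegative by the optimality of $x_\alpha$. □

Now, we prove the key inequality.

**Lemma 3.3:** *Let $p\in P$, $0<\lambda\le1$ and $\beta\kappa\lambda^2\le1$. Then $g=\beta\lambda\gamma_p$ satisfies*

$$
\|g\|_4\le K_1(\|g\|_1+1). \tag{3.3}
$$

(Proof) On $B\times\mathbf R$ define

$$
\Phi(\alpha,s)=\min\{\beta G_\lambda(\alpha)+s,\ \beta G_{-\lambda}(\alpha)-s\}.
$$

By Lemma 3.2, $\Phi$ is jointly concave and

$$
0\le\Phi(\alpha,s)-\big(\beta\psi_Q(\alpha)-|s-g(\alpha)|\big)\le\tfrac12. \tag{3.4}
$$

Let $\pi$ and $\pi'$ be the probability densities proportional to $\exp(\beta\psi_Q-|s-g|)$ and $\exp\Phi$, respectively. Then $\pi'$ is log-concave, and $e^{-1/2}\le\pi/\pi'\le e^{1/2}$ by (3.4). Lemma 2.2, applied to $\pi'$ and the coordinate $s$, gives

$$
\|s\|_{L^4(\pi)}\le e^{1/8}\|s\|_{L^4(\pi')}\le e^{1/8}K_0\|s\|_{L^1(\pi')}\le e^{5/8}K_0\|s\|_{L^1(\pi)}. \tag{3.5}
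$$

Under $\pi$ the vector $\alpha$ has distribution $\mu$, and $s=g(\alpha)+\zeta$, where $\zeta$ is independent of $\alpha$ with density $e^{-|\zeta|}/2$. The variable $\zeta$ has mean $0$ and mean absolute value $1$. Hence $\|g\|_4\le\|s\|_{L^4(\pi)}$ by Jensen's inequality, and $\|s\|_{L^1(\pi)}\le\|g\|_1+1$. Since $e^{5/8}<2$, (3.3) follows. □

We measure progress by the potential

$$
\ell(Q,\beta)=\log\Big(\frac1{\operatorname{vol}B}\int_B\exp\big(\beta(\psi_Q(\alpha)-\varphi^*)\big)\,d\alpha\Big). \tag{3.6}
$$

**Lemma 3.4:** *Every insertion decreases $\ell$ by at least $(1-\xi)\theta^2/2$.*

(Proof) Let $g=\beta\lambda\gamma_p$ and $Q'=Q\cup\{p\}$. For $0\le t\le1$ we have $\psi_{Q'}\le G_{t\lambda}$. From (3.2) and $\beta\kappa\lambda^2\le1$ we get

$$
\beta(\psi_Q-\psi_{Q'})\ge H(g),\qquad\text{where } H(y)=\max_{0\le t\le1}(ty-t^2/2).
$$

The function $h=1-e^{-H}$ is nonnegative and nondecreasing, and

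$$
\ell(Q',\beta)-\ell(Q,\beta)\le\log \mathrm E\,e^{-H(g)}\le-\mathrm E\,h(g). \tag{3.7}
$$

By the test in (3-1) and by (a.2),

$$
\mathrm Eg\ge\theta-\theta^3\|g\|_2. \tag{3.8}
$$

*Case 1: $\|g\|_1\ge1$.* Lemma 3.3 gives $\|g\|_2\le2K_1\|g\|_1$. As $2K_1\theta^3\le1/2$, (3.8) gives $\mathrm Eg\ge-\|g\|_1/2$. So the positive part $g_+$ satisfies $\mathrm Eg_+\ge\|g\|_1/4\ge 1/4$. By the Paley–Zygmund inequality,

$$
\mu\{g\ge\tfrac18\}\ge\mu\{g_+\ge\tfrac12\mathrm Eg_+\}\ge\frac{(\mathrm Eg_+)^2}{4\|g\|_2^2}\ge\frac1{256K_1^2}.
$$

Since $h(1/8)=1-e^{-1/128}\ge1/129$, we obtain $\mathrm E\,h(g)\ge1/(33024K_1^2)\ge\theta^2/2$.

*Case 2: $\|g\|_1<1$.* Lemma 3.3 gives $\|g\|_2\le\|g\|_4\le2K_1$. We claim that for every real $y$

$$
h(y)\ge\theta y-\theta^2/2-\theta^4-16\theta^4y^4. \tag{3.9}
$$

For $y\le0$ the right-hand side is negative. For $0<y\le0.7$ we have $h(y)\ge y^2/2-y^4/8$ and

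$$
y^4/8\le(y-\theta)^4+\theta^4\le(y-\theta)^2/2+\theta^4,
$$

which together give (3.9). For $y>0.7$ we have $h(y)>0.2>3/16=\max_v(v-16v^4)$, and (3.9) holds again.

Taking expectations in (3.9) and using (3.8), we obtain

$$
\mathrm E\,h(g)\ge\theta^2/2-(2K_1+1+256K_1^4)\theta^4\ge(1-\xi)\theta^2/2 .
$$

In both cases the lemma follows from (3.7). □

**Lemma 3.5:** *A cooling from the value $\beta$ increases $\ell$ by at most $\xi(3k+\theta\sqrt{\beta\kappa})$. At all times*

$$
\beta\varepsilon\le8k+2\theta^2\kappa/\varepsilon, \tag{3.10}
$$

*and the number of coolings is at most $6\Lambda/\xi$.*

(Proof) At a cooling we have $\beta\bar\gamma<\theta/\lambda\le1+\theta\sqrt{\beta\kappa}$, and hence

$$
\beta\bar\gamma+2k<3k+\theta\sqrt{\beta\kappa}. \tag{3.11}
$$

Since $\psi_Q\le\varphi_Q$, the potential increases by at most $\xi\beta(\varphi_Q-\varphi^*)$. The first statement now follows from Lemma 3.1 and (3.11).

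The algorithm did not stop in Step 2, so (3.11) also gives

$$
\beta\varepsilon<3k+\theta\sqrt{\beta\kappa}\le3k+\beta\varepsilon/2+\theta^2\kappa/(2\varepsilon).
$$

Thus $\beta\varepsilon<6k+\theta^2\kappa/\varepsilon$ before each cooling, and (3.10) holds after it. It also holds for $\beta_0$.

By (3.10), $\kappa\le\Omega$ and $\Omega/\varepsilon\ge2$, we have $\beta/\beta_0\le6(\Omega/\varepsilon)^2\le(\Omega/\varepsilon)^5$. Since $\log(1+\xi)\ge5\xi/6$, the last statement follows. □

**Lemma 3.6:** *If $(Q,\beta)$ is reached after $S$ insertions and any number of coolings, then*

$$
\frac{(1-\xi)\theta^2}2\,S\le27k\Lambda+\Big(2+\frac\xi2\Big)\theta\sqrt{\beta\kappa}-\beta(\varphi_Q-\varphi^*). \tag{3.12}
$$

(Proof) Let $J$ be the number of coolings and $\beta_j=(1+\xi)^j\beta_0$, so that $\beta=\beta_J$. Initially $\ell\le\beta_0\Omega=k$. We have

$$
\xi\sum_{j<J}\sqrt{\beta_j}\le\frac{\xi\sqrt\beta}{\sqrt{1+\xi}-1}\le\Big(2+\frac\xi2\Big)\sqrt\beta .
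$$

Lemmas 3.4 and 3.5 therefore give

$$
\ell(Q,\beta)\le k+3k\xi J+(2+\xi/2)\theta\sqrt{\beta\kappa}-(1-\xi)\theta^2S/2 .
$$

On the other hand, Lemma 2.1 gives $Z(\beta)\ge(\beta_0/\beta)^kZ(\beta_0)\ge e^{-k\xi J-k}\operatorname{vol}B$. Hence

$$
\ell(Q,\beta)=\beta(\varphi_Q-\varphi^*)+\log\frac{Z(\beta)}{\operatorname{vol}B}\ge\beta(\varphi_Q-\varphi^*)-k\xi J-k.
$$

Compare the two bounds and use $2k+4k\xi J\le27k\Lambda$, which holds since $\xi J\le6\Lambda$ and $\Lambda\ge\log2$. □

We now have the main theorem.

**Theorem 3.7:** *There is an absolute constant $K$ with the following property. Let Problem* **(S)** *satisfy the assumptions of Section 2.1, and let $0<\varepsilon\le\Omega/2$ and $0<\xi\le1/4$.*

(i) *The error of $x_Q$ becomes at most $\varepsilon$ within*

$$
(2+5\xi)\frac\kappa\varepsilon+K\,\frac k\xi\log\frac\Omega\varepsilon \tag{3.13}
$$

*oracle calls.*

(ii) *The algorithm stops, with error at most $\varepsilon$, within $9\kappa/\varepsilon+K(k/\xi)\log(\Omega/\varepsilon)$ oracle calls.*

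(Proof) By Lemma 3.1 the error is at most $\varepsilon$ when the algorithm stops. There are at most $6\Lambda/\xi$ coolings, so it remains to count insertions. Note that $1/\theta^2$ is an absolute constant times $1/\xi$.

(i) While the error exceeds $\varepsilon$, the last two terms of (3.12) sum to at most

$$
\max_{b\ge0}\Big\{\Big(2+\frac\xi2\Big)\theta\sqrt{b\kappa}-b\varepsilon\Big\}=\Big(1+\frac\xi4\Big)^2\frac{\theta^2\kappa}\varepsilon .
$$

Since $2(1+\xi/4)^2/(1-\xi)\le2+5\xi$, we get $S\le(2+5\xi)\kappa/\varepsilon+72k\Lambda/\theta^2$.

(ii) By (3.10),

$$
\theta\sqrt{\beta\kappa}\le\beta\varepsilon/2+\theta^2\kappa/(2\varepsilon)\le4k+3\theta^2\kappa/(2\varepsilon).
$$

Dropping the last term of (3.12), we get $S\le9\kappa/\varepsilon+110k\Lambda/\theta^2$ at all times. □

The constant $K$ produced by this proof is large, and we have not tried to reduce it.

## 4. Problem (P) and the Degenerate Case

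### 4.1. The General Bound

Let $r(x)=((a_1,x)-l_1,\dots,(a_k,x)-l_k)$ and $V_k=\{x\mid r(x)=\mathbf 0\}$. We scale the equations so that $|r(p)|_1\le1$ for all $p\in P$. Throughout this section we assume the following.

- $X\cap V_k\ne\emptyset$. We denote the optimal value of Problem **(P)** by $f^*$.
- $f$ is convex and continuously differentiable on $\mathbf R^n$, and (2.2) holds with $f$ in place of $L$.
- We are given $\Omega_0\ge\max\{\kappa,\ \max_Xf-\min_Xf\}$.

For $0<\delta\le1$ we run the algorithm with

$$
L(x,\alpha)=f(x)+(\alpha,r(x)),\quad B=[-M,M]^k,\quad M=2\Omega_0/\delta,\quad\Omega=5\Omega_0/\delta. \tag{4.1}
$$

Then $\varphi(x)=f(x)+M|r(x)|_1$. The curvature bound is still $\kappa$, however large $M$ is.

**Theorem 4.1:** *Let $0<\varepsilon\le\Omega_0$, $0<\delta\le1$ and $0<\xi\le1/4$. Within*

$$
(2+5\xi)\frac\kappa\varepsilon+K\,\frac k\xi\log\frac{5\Omega_0}{\delta\varepsilon} \tag{4.2}
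$$

*oracle calls we have $f(x_Q)\le f^*+\varepsilon$ and $|r(x_Q)|_1\le\delta$.*

(Proof) Since $\varphi^*\le f^*$, Theorem 3.7 gives $f(x_Q)+M|r(x_Q)|_1\le f^*+\varepsilon$. This proves the first inequality. It also gives $M|r(x_Q)|_1\le\Omega_0+\varepsilon\le2\Omega_0$. □

### 4.2. Exact Feasibility

We call $Q_0$ *$\rho$-nondegenerate* if $r(\mathrm C(Q_0))$ contains every $y$ with $|y|_1\le\rho$. A nondegenerate corral in the sense of [7] has this property for some $\rho>0$.

**Theorem 4.2:** *If $Q_0$ is $\rho$-nondegenerate and we take $\delta=\rho>0$, then $x_Q\in V_k$ throughout the algorithm.*

(Proof) Suppose that $x=x_Q$ has $s=|r(x)|_1>0$. Choose $y\in \mathrm C(Q_0)$ with $r(y)=-\rho\,r(x)/s$. Then $x'=(\rho x+sy)/(\rho+s)$ lies in $\mathrm C(Q)\cap V_k$. By convexity,

$$
\varphi(x')=f(x')\le f(x)+\Omega_0s/\rho<\varphi(x),
$$

a contradiction. □

Thus closeness to degeneracy enters the bound only through $k\log(1/\rho)$. For integral data we obtain exact feasibility with no nondegeneracy assumption and no additional procedure.

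**Theorem 4.3:** *Suppose that $\Delta$ is a positive integer with $\Delta\,r(p)\in\mathbf Z^k$ for all $p\in P$. Take $\delta=\frac12(\Delta+1)^{-k-2}$. Then the point of Theorem 4.1 lies in $V_k$. It is obtained within*

$$
(2+5\xi)\frac\kappa\varepsilon+O\Big(\frac k\xi\Big(k\log(\Delta+1)+\log\frac{\Omega_0}\varepsilon\Big)\Big)
$$

*oracle calls.*

(Proof) Suppose that this point $x=x_Q$ has $0<s=|r(x)|_1\le\delta$. Fix a closed orthant of $\mathbf R^k$ containing $r(x)$. Let $W$ be the polytope of convex weights $w=(w_p\mid p\in Q)$ for which $r(w)=\sum_pw_p\,r(p)$ lies in this orthant. The function $|r(w)|_1$ is linear on $W$.

The positive components of a vertex of $W$ solve a nonsingular system consisting of $\sum_pw_p=1$ and at most $k$ equations $\Delta\,r_j(w)=0$. Its matrix is integral and its columns have $\ell_1$-norm at most $\Delta+1$. Its determinant is therefore at most $(\Delta+1)^{k+1}$ in absolute value. By Cramer's rule, each vertex has either $r(w)=\mathbf 0$ or $|r(w)|_1\ge(\Delta+1)^{-k-2}=2\delta$.

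Express the weights of $x$ as a convex combination of vertices of $W$ and group the two kinds. We get $x=(1-\tau)y+\tau z$ with $y\in \mathrm C(Q)\cap V_k$, $z\in \mathrm C(Q)$ and $\tau\le s/(2\delta)\le1/2$. By convexity and by (2.2) with $\lambda=1$,

$$
f(y)-f(x)\le\tau(\nabla f(y),y-z)\le\tau\big(f(y)-f(z)+\kappa/2\big)\le\frac{3\Omega_0s}{4\delta}<Ms .
$$

Hence $\varphi(y)<\varphi(x)$, a contradiction. □

For the minimum-norm point problem with optimal solution $x^*$, the feasible points of Theorems 4.2 and 4.3 satisfy $\|x_Q-x^*\|^2\le2\varepsilon$ once $f(x_Q)\le f^*+\varepsilon$. This is because $(x^*,x_Q-x^*)\ge0$.

## 5. Computing the Averages

The integrals in Step 1 can be replaced by sample means.

**Lemma 5.1:** *The empirical distribution of $N$ independent samples from $\mu$ is admissible with probability at least $1-(2/e)^{kN}-(n+1)/(N\theta^6)$.*

(Proof) By (2.5) and Markov's inequality applied to the product of the $N$ exponentials, (a.1) fails with probability at most $(2^ke^{-k})^N$.

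The functions $\gamma_z$ span a subspace of $L^2(\mu)$ of dimension at most $n+1$. Take an orthonormal basis of it, and let $Y$ be the sum of the squared errors of the sample means of the basis functions. The expectation of $Y$ is at most $(n+1)/N$. If $Y\le\theta^6$, then (a.2) holds almost surely by the Cauchy–Schwarz inequality. Now apply Markov's inequality. □

Let $T$ be the bound in Theorem 3.7 (ii) and let $0<\eta<1$. With $N=O(nT/(\xi^3\eta))$ fresh samples in each cycle, the conclusions of Theorem 3.7 hold with probability at least $1-\eta$. If the samples are only approximate, the sum of their total variation errors is added to $\eta$.

The measure $\mu$ is log-concave on $\mathbf R^k$, so it can be sampled by the methods of L. Lovász and S. Vempala [16] from values of $\psi_Q$. For the minimum-norm point problem,

$$
c_\alpha=x_\alpha+\alpha_1a_1+\cdots+\alpha_ka_k
$$

is the minimum-norm point of the translate of $\mathrm C(Q)$ by $\alpha_1a_1+\cdots+\alpha_ka_k$. Each value of $\psi_Q$ is thus an ordinary minimum-norm point problem, without hyperplanes, on the points already found.

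## 6. Nonsmooth Functions

Theorem 3.7 also applies to subgradient oracles. Let $U\subseteq\mathbf R^d$ be a compact convex set. In this section $\|\cdot\|$ is any norm on $\mathbf R^d$, with dual norm $\|\cdot\|_*$. Let $\omega:U\to[0,\Theta]$ be continuous and $1$-strongly convex in this norm.

Let $F$ be a convex function on $U\times B$. At any point, an oracle returns the value of $F$ and a subgradient $(g_1,g_2)$ such that

$$
\|g_1\|_*\le R,\qquad |(g_2,\alpha-\alpha')|\le R'\quad(\alpha,\alpha'\in B).
$$

We take $R,\Theta>0$. Mirror descent handles $u$ alone with $O(R^2\Theta/\varepsilon^2)$ calls, and cutting plane methods handle $\alpha$ alone with $O(k\log(2+R'/\varepsilon))$ calls [18].

**Theorem 6.1:** *Under these assumptions, for every $\varepsilon>0$ a point with $F\le\min F+\varepsilon$ can be found with*

$$
O\Big(\frac{R^2\Theta}{\varepsilon^2}+k\log\Big(2+\frac{R\sqrt\Theta+R'}\varepsilon\Big)\Big)
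$$

*calls.*

(Proof) Identify $x=(x_0,x_1,x_2)$ with the affine function $x(u,\alpha)=x_0+(x_1,u)+(x_2,\alpha)$. Let $P$ be the closure of the set of affine minorants of $F$ that the oracle can return. One call provides $Q_0$. Put $\sigma=\varepsilon/(2\Theta)$ and

$$
L(x,\alpha)=\max_{u\in U}\{-x(u,\alpha)-\sigma\omega(u)\}.
$$

By [19, Theorem 1], $\nabla L=-(1,u,\alpha)$ for the unique maximizer $u$, and $u$ is a $(1/\sigma)$-Lipschitz function of $x_1$. So (2.2) holds with $\kappa=4R^2/\sigma$.

The diameter of $U$ is at most $\sqrt{8\Theta}$. Hence every $x\in X$ takes values on $U\times B$ within $A=R\sqrt{8\Theta}+R'$ of $\min F$. The set $P$ is compact, and we can take $\Omega=2A+\varepsilon+\kappa$.

Write $c_\alpha=-(1,u_\alpha,\alpha)$. In Step 1 we have $\bar c=-(1,\bar u,\bar\alpha)$ with $(\bar u,\bar\alpha)\in U\times B$. The minorant $p$ returned at $(\bar u,\bar\alpha)$ minimizes $(\bar c,\cdot)$ over $P$. Thus each major cycle needs one subgradient call.

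Run the algorithm with accuracy $\varepsilon/2$ and $\xi=1/4$. We have

$$
\psi_Q(\alpha)-\gamma_p(\alpha)=-p(u_\alpha,\alpha)-\sigma\omega(u_\alpha)\le-p(u_\alpha,\alpha).
$$

When the algorithm stops, (a.1) and the stopping rule therefore give

$$
\varphi_Q\le\int\psi_Q\,d\nu-\bar\gamma+\varepsilon/2\le-F(\bar u,\bar\alpha)+\varepsilon/2 .
$$

Every $x\in X$ is a minorant of $F$, so $\varphi_Q\ge-\min F-\sigma\Theta$. Hence $F(\bar u,\bar\alpha)\le\min F+\varepsilon$. The count follows from Theorem 3.7 (ii). □

For the simplex with the entropy function, the first term is $R^2(\log d)/\varepsilon^2$, the usual bound for multiplicative weights.

## 7. Lower Bounds

We return to Problem **(P)** with $f(x)=\|x\|^2/2$ and the Euclidean norm. Consider a deterministic algorithm that receives the hyperplanes, a $\delta$-nondegenerate set $Q_0$ and the oracle. It must output a convex combination $x$ of $Q_0$ and the returned points with $f(x)\le f^*+\varepsilon$ and $|r(x)|_1\le\delta$.

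The first bound below is the standard sparsity argument (see [11]). The second adapts the nested intervals of [3, 18] to our oracle.

**Theorem 7.1:** *Let $k\ge2$, $0<\varepsilon<1/8$ and $0<\delta\le1/72$. Every such algorithm makes at least*

$$
\max\Big\{\frac1{4\varepsilon}-1,\ (k-1)\Big\lfloor\log_{12}\frac1{6\delta}\Big\rfloor\Big\}
$$

*oracle calls on some instance with finite $P$ and $\kappa=\Omega_0=4$.*

(Proof) Let $e_i$ denote the unit vectors. In both constructions $r(x)$ consists of the first $k$ coordinates of $x$, and $Q_0=\{e_{k+1}\pm\delta e_j\mid j=1,\dots,k\}$. The diameter of $P$ and the norms of its points will be at most $2$.

For the first bound let $N=\lceil1/(2\varepsilon)\rceil$ and $P=Q_0\cup\{e_{k+2},\dots,e_{k+N}\}$. Then $f^*\le1/(2N)\le\varepsilon$. After $T$ calls, at most $T+1$ of the last $N$ coordinates of the output are nonzero, and they sum to one. So $1/(2(T+1))\le2\varepsilon$, which is the first bound.

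For the second bound let $D=\lfloor\log_{12}(1/(6\delta))\rfloor$. Form a binary tree of intervals with root $[-1,1]$ at depth $0$. An interval with center $m$ and half-length $b$ has two children, with centers $m\pm b/2$ and half-length $b/4$. To an index $j<k$ and such an interval at depth $i$ we attach the two points

$$
v^\pm=\tfrac12\,3^{-i}\big(b\,e_k\pm(e_j-m\,e_k)\big).
$$

They satisfy $|r(v^\pm)|_1\le1$. The *score* of the interval for a query $y\in\mathbf R^{k+1}$ is

$$
-\min_\pm\,(y,v^\pm)=\tfrac12\,3^{-i}\big(|y_j-my_k|-by_k\big). \tag{7.1}
$$

An instance is given by a path from the root to depth $D$ for each $j<k$. The set $P$ consists of $Q_0$, the origin, and the points attached to these paths. Thus $f^*=0$.

We construct the paths during the run, starting from the roots. The points of $Q_0$ and those attached to the intervals chosen so far are called *known*. Suppose that some path is unfinished. We show that a query $y$ can be answered by a known point, correctly for every completion of the paths, after extending at most one path by one step.

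If $y_k\le0$, the score equals $\frac12 3^{-i}\max_t|y_j-ty_k|$, where $t$ ranges over the interval. It is nonnegative and largest at the root. So the best known point is a correct answer.

If $y_k>0$, scale so that $y_k=1$. For each unfinished path $j$ consider its last interval, of depth $i$ and half-length $b$. Its *far child* is a child whose center is farthest from $y_j$, at a distance $s\ge b/2$. The far child has the positive score $\frac12 3^{-i-1}(s-b/4)$, and the other child scores no more. Every deeper descendant has its center in one of the two children, so its score is at most

$$
\tfrac12\,3^{-i-2}(s+b/4)\le\tfrac12\,3^{-i-1}(s-b/4).
$$

Extend the path whose far child has the largest score by that child. The best known point is now at least as good as the origin and as every point that may be added later.

Hence the first $(k-1)D$ queries can be answered without returning the origin. Suppose that the algorithm makes no more calls than this. Complete the paths arbitrarily. Let $y^*\in\mathbf R^k$ consist of the centers of their last intervals, followed by $1$. Then $|y^*|_\infty\le1$. Since the intervals of a path are nested, (7.1) gives

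$$
(y^*,r(v))\ge\tfrac12\,12^{-D}\ge3\delta
$$

for every attached point $v$. If the output $x$ puts total weight $\tau$ on $Q_0$, then

$$
\delta\ge(y^*,r(x))\ge3\delta(1-\tau)-\delta\tau .
$$

Thus $\tau\ge1/2$. The last coordinate of $x$ equals $\tau$, so $f(x)\ge1/8>\varepsilon$, a contradiction. □

The second construction applies equally to the linear function given by the last coordinate. For $\delta\le\varepsilon$ in the range of Theorem 7.1, Theorems 4.1 and 7.1 show that the worst-case number of oracle calls in this model is

$$
\Theta\Big(\frac1\varepsilon+k\log\frac1\delta\Big).
$$
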